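\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[margin=3cm]{geometry}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}

\title{\textbf{A Short Proof that $\bs{L_2}$Boosting Can Fail\\ under the Restricted Nullspace Property}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\renewcommand{\abstractname}{}
\begin{abstract}
\noindent Vogt showed that the restricted nullspace property, which ensures sparse recovery by basis pursuit and the Lasso, does not ensure recovery by $L_2$Boosting, however large its constant is. We give a short proof of this theorem. In our example, boosting only ever selects standard basis vectors, and the reason is that an average cannot exceed a maximum. The proof covers every step length and every sparsity level $s \ge 2$.
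\end{abstract}

\section{Introduction}

The purpose of this note is to simplify the proof of a theorem of Vogt \cite{Vogt} which separates $L_2$Boosting from basis pursuit \cite{CDS} and the Lasso \cite{Tibshirani}. The setting is the noiseless linear model
\begin{equation}\label{model}
\bs{Y} = \bs{X}\bs{\beta},
\end{equation}
in which a sparse vector $\bs{\beta} \in \reals^p$ is to be recovered from $\bs{Y} \in \reals^n$ and $\bs{X} \in \reals^{n \times p}$ with $n < p$. The two $\ell_1$-methods achieve this (the Lasso as its penalty tends to zero) whenever $\bs{X}$ has the restricted nullspace property with a constant $L \ge 1$. Vogt's theorem says that no value of $L$ is enough for $L_2$Boosting.

The only earlier proof we know of is the one in \cite{Vogt}. Its design is a diagonal matrix with one dense column appended. The dense column is inactive, and boosting selects it. Each such step moves all coordinates of the residual, so the iterates have to be controlled by a lemma which confines them to a box and is proved by a case analysis. We keep Vogt's type of design, but make the dense column \emph{active} and let its large entries cancel against the other active columns. Boosting then never selects it, and no bounds on the iterates are needed.

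The ingredients have a longer history. An orthonormal basis with one extra vector appears as a bad example for greedy approximation in DeVore \& Temlyakov \cite{DT}; see also Chen et al.\ \cite{CDS}. It is also well known that forward selection can overlook predictors which nearly cancel each other; see Miller \cite{Miller} and, for a bad example with an ill-conditioned design, the appendix of Foster et al.\ \cite{FKT}. For $s=2$, our two active columns have the same geometry as the optimal pair in the three-variable example of Elenberg et al.\ \cite[Appendix A]{EKDN}. Our contribution is the observation that this cancellation, placed in Vogt's design, proves his theorem in a few lines.

\section{Notation and definitions}

\subsection{Notation}

We write $S = \{j : \beta_j \ne 0\}$ for the active set and $\bs{X}_1,\ldots,\bs{X}_p$ for the columns of $\bs{X}$, which are assumed to be non-zero. Given $\bs{b} \in \reals^p$ and $\mathcal{T} \subseteq \{1,\ldots,p\}$, the vector $\bs{b}_{\mathcal{T}}$ agrees with $\bs{b}$ on $\mathcal{T}$ and vanishes on the complement $\mathcal{T}^c$. The symbols $\bs{0}_m$, $\bs{1}_m$ and $\bs{I}_m$ stand for the zero vector, the all-ones vector and the identity matrix in dimension $m$, and $\bs{e}_j$ for the $j$-th standard basis vector.

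\subsection{$\bs{L_2}$Boosting}

We use $L_2$Boosting \cite{Friedman}, also called matching pursuit \cite{MZ}, in the same form as \cite{Vogt}. Fix a step length $\nu \in (0,1]$.
\begin{itemize}[leftmargin=1.6cm]
\item[Step 0:] Start from $\bs{\beta}^{[0]} = \bs{0}_p$ and $\bs{R}^{[0]} = \bs{Y}$.
\item[Step $k$:] Let $j_k$ be the smallest index $j$ which maximizes the score
\[ \rho_j = \frac{|\langle \bs{R}^{[k-1]}, \bs{X}_j \rangle|}{\|\bs{X}_j\|_2}. \]
With $a_k = \nu \langle \bs{R}^{[k-1]}, \bs{X}_{j_k} \rangle / \|\bs{X}_{j_k}\|_2^2$, set
\[ \bs{\beta}^{[k]} = \bs{\beta}^{[k-1]} + a_k \bs{e}_{j_k}, \qquad \bs{R}^{[k]} = \bs{R}^{[k-1]} - a_k \bs{X}_{j_k}. \]
\end{itemize}
Thus $\bs{R}^{[k]} = \bs{Y} - \bs{X}\bs{\beta}^{[k]}$ for all $k$.

\subsection{The restricted nullspace property}

For $L > 0$, put $\mathbb{C}(\mathcal{T},L) = \{\bs{b} \in \reals^p : \|\bs{b}_{\mathcal{T}^c}\|_1 \le L \|\bs{b}_{\mathcal{T}}\|_1\}$.
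\begin{definition}
A matrix $\bs{X}$ has the uniform restricted nullspace property $\textnormal{RN}_{\textnormal{unif}}(s,L)$ if no cone $\mathbb{C}(\mathcal{T},L)$ with $|\mathcal{T}| \le s$ contains a non-zero solution of $\bs{X}\bs{b} = \bs{0}_n$.
\end{definition}
The larger $L$ is, the more this condition demands. For its role in $\ell_1$-recovery, see Cohen et al.\ \cite{CDD}.

\section{The main result}

The following is Theorem 1 of \cite{Vogt}, with the addition that the sparsity level $s$ may be prescribed. In the original construction, $s$ grows with $L$.

\begin{theorem}\label{theo}
Let $L > 0$ and let $s \ge 2$ be an integer. For suitable $n < p$, there are $\bs{X} \in \reals^{n \times p}$ and $\bs{\beta} \in \reals^p$ with $|S| = s$ such that, in model \eqref{model},
\begin{enumerate}[label=(\alph*),leftmargin=0.9cm]
\item \label{a} $\bs{X}$ has the property $\textnormal{RN}_{\textnormal{unif}}(s,L)$;
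\item \label{b} $\bs{\beta}$ is the unique sparsest solution of $\bs{Y} = \bs{X}\bs{b}$;
\item \label{c} for every $\nu \in (0,1]$, $L_2$Boosting never selects an index in $S$, and $\|\bs{\beta}^{[k]} - \bs{\beta}\|_1 \ge s$ for all $k \ge 0$.
\end{enumerate}
In particular, $\|\bs{\beta}^{[k]} - \bs{\beta}\|_1 \not\rightarrow 0$ as $k \rightarrow \infty$.
\end{theorem}

We prove the theorem in Section \ref{sec-proof}. The inactive columns will be an orthonormal basis of a subspace which contains $\bs{Y}$, and the active columns will be almost or exactly orthogonal to this subspace. While the residual lies in the subspace, an inactive column is selected, and so the residual stays there.

\subsection{Discussion of Theorem \ref{theo}}

The range $s \ge 2$ cannot be enlarged. Suppose that $S = \{j\}$ and that \ref{b} holds. Then no other column is parallel to $\bs{X}_j$. By the Cauchy--Schwarz inequality, boosting selects $j$ whenever the residual is a non-zero multiple of $\bs{X}_j$. Hence $\bs{\beta}^{[k]} = (1-(1-\nu)^k)\bs{\beta} \rightarrow \bs{\beta}$.

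As in \cite{Vogt}, the columns of our design have unequal lengths, and both examples rely on this: the boosting scores ignore the length of a column, whereas the $\ell_1$-norm of the coefficients favours long columns. Neither theorem makes a claim about designs with normalized columns.

The recovery guarantees for basis pursuit and the Lasso rest on the fact that their errors lie in the cone $\mathbb{C}(S,1)$. Corollary 1 of \cite{Vogt} shows that the boosting error $\Delta^{[k]} = \bs{\beta}^{[k]} - \bs{\beta}$ obeys no constraint of this kind. The proof there invokes a convergence theorem of Temlyakov \cite{Temlyakov}. In our example, the same conclusion can be read off directly, as we show in Section \ref{sec-cor}.

\begin{corollary}\label{cor}
The pair $\bs{X}$, $\bs{\beta}$ in Theorem \ref{theo} can be chosen such that, for every $\nu \in (0,1]$, we have $\Delta^{[k]} \notin \mathbb{C}(S,L)$ for all but finitely many $k$.
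\end{corollary}

\subsection{Proof of Theorem \ref{theo}}\label{sec-proof}

Choose an integer $m > s \max\{L,1\}$, let $p = m+s$ and $n = p-1$, and set
\[
\bs{X} = \begin{pmatrix} \bs{I}_m & \bs{0} & \bs{1}_m \\ \bs{0} & m\bs{I}_{s-1} & -m\bs{1}_{s-1} \end{pmatrix}, \quad
\bs{\beta} = \begin{pmatrix} \bs{0}_m \\ \bs{1}_s \end{pmatrix}, \quad \text{so that} \quad
\bs{Y} = \begin{pmatrix} \bs{1}_m \\ \bs{0}_{s-1} \end{pmatrix}.
\]
The equation $\bs{X}\bs{b} = \bs{0}_n$ says that $b_j = -b_p$ for $j \le m$ and $b_j = b_p$ for $j > m$. Hence the nullspace is spanned by $\bs{z} = (-\bs{1}_m^\top, \bs{1}_s^\top)^\top$.

\medskip
\noindent \ref{a} If $|\mathcal{T}| \le s$, then $\|\bs{z}_{\mathcal{T}^c}\|_1 \ge m > Ls \ge L\|\bs{z}_{\mathcal{T}}\|_1$. So $\mathbb{C}(\mathcal{T},L)$ contains no non-zero multiple of $\bs{z}$.

\medskip
\noindent \ref{b} Any other solution is $\bs{\beta} + t\bs{z}$ with $t \ne 0$. Its first $m > s$ entries are non-zero.

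\medskip
\noindent \ref{c} Suppose that $\bs{R}^{[k-1]}$ has the form $(r_1,\ldots,r_m,0,\ldots,0)^\top$, as $\bs{R}^{[0]} = \bs{Y}$ does. Then $\rho_j = |r_j|$ for $j \le m$ and $\rho_j = 0$ for $m < j < p$. Since $\|\bs{X}_p\|_2 \ge m$, the last score satisfies
\[ \rho_p \le \frac{|r_1| + \cdots + |r_m|}{m} \le \max_{j \le m} \rho_j. \]
Therefore $j_k \le m$.\footnote{The tie-breaking rule does not affect the iterates. As $\|\bs{X}_p\|_2 > m$, the first inequality is strict unless the residual is zero, and then all further updates vanish.} The update changes only the entry $r_{j_k}$, so $\bs{R}^{[k]}$ has the same form. By induction, no index in $S = \{m+1,\ldots,p\}$ is ever selected. Thus $\bs{\beta}^{[k]}$ vanishes on $S$, and $\|\bs{\beta}^{[k]} - \bs{\beta}\|_1 \ge s$ for all $k$. \qed

\subsection{Proof of Corollary \ref{cor}}\label{sec-cor}

In the example above, let $\bs{r}^{[k]}$ consist of the first $m$ entries of $\bs{R}^{[k]}$. Step $k$ multiplies an entry of $\bs{r}^{[k-1]}$ of largest absolute value by $1-\nu$ and leaves the others unchanged. Hence $\|\bs{r}^{[k]}\|_1 \le (1-\nu/m)\|\bs{r}^{[k-1]}\|_1$, and so $\bs{r}^{[k]} \rightarrow \bs{0}_m$. The first $m$ entries of $\bs{\beta}^{[k]}$ are $\bs{1}_m - \bs{r}^{[k]}$ and the rest are zero. It follows that $\|\Delta^{[k]}_S\|_1 = s$ for all $k$, while $\|\Delta^{[k]}_{S^c}\|_1 \rightarrow m > Ls$. \qed

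\end{document}
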